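# The Register Cost of Windows in Complex Event Recognition: A Tight Gap for Patterns with Identifier Equality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alevizos, Artikis and Paliouras showed that a window makes Symbolic Register Transducers determinizable and closed under complement, if outputs are ignored. We ask how few registers these operations can use for a fixed pattern as the window grows. Events have a finite type and one identifier, compared only for equality. Windows bound the number of events, and the number of states is unrestricted.

We prove a gap. A pattern with $r$ registers is either determinizable without a window, or both operations need $\Omega((\log w)^{1/r})$ registers for infinitely many window sizes $w$. For every $r\ge2$, some pattern needs $(1+o(1))(\log w)^{1/r}$ registers for both. These two results also hold for sliding windows. For one register the gap is polynomial.

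We also show that if negation needs $m\ge 2$ registers, then determinization needs at most $2^{O(m\log m)}$. This is tight: a three-register pattern needs $\Theta(\log w/\log\log w)$ registers for negation and $\Theta(w)$ for determinization.

**Keywords:** Register Automata, Complex Event Processing, Windows, Lower Bounds

## 1 Introduction

Patterns in Complex Event Recognition (CER) often relate several events, for example by requiring that a purchase and a sale concern the same company. Alevizos, Artikis and Paliouras [1] write such patterns as Symbolic Regular Expressions with Memory and Output (SREMO) and compile them into Symbolic Register Transducers (SRT). In general these automata can be neither determinized nor complemented. Under a window, both operations become possible at the level of languages.

The construction in [1] unrolls the automaton to the depth of the window and gives every writing transition a new register. Negation is then obtained from the deterministic automaton. This leaves two questions. If a pattern really needs its window, how slowly can the number of registers grow under the best possible construction? And how much is lost by passing through determinization in order to negate?

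We answer both questions for type tests and equality of identifiers. This is the vocabulary of the running pattern of [1] and of its counterexample to determinization. Our contributions are the following.

- We prove that a pattern with $r$ registers that is not determinizable needs $\Omega((\log w)^{1/r})$ registers for infinitely many $w$, even for negation alone (Theorem 2). For $r=1$ the bound is $\Omega(w^{\varepsilon})$, where $\varepsilon>0$ depends on the pattern. Theorem 3 extends the gap to sliding windows.
- We show that the bound is attained for every $r\ge2$ (Theorem 4), and that for $r\ge 2$ it need not hold for all large $w$ (Theorem 5). For $r=1$, no single $\varepsilon$ works for all patterns (Theorem 6).
- We bound the cost of determinization by $2^{O(m\log m)}$ when negation costs $m\ge2$ (Theorem 1), and we give a fixed pattern that attains this bound (Theorem 7). Negation through determinization can therefore use exponentially more registers than necessary.

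**Example.** Consider the pattern "the last event is a SELL, and some earlier BUY has a different identifier". Two registers suffice for every window, since it is enough to keep two distinct BUY identifiers. If we replace "a different" by "the same", every BUY identifier in the window must be kept. Our results concern what lies between these two behaviors.

The following table collects the main notation. Logarithms are binary, and hidden constants may depend on the pattern.

| Symbol | Meaning |
|---|---|
| $n$, $r$ | states and registers of the pattern's automaton |
| $L$, $L_w$ | its language; the strings of $L$ of length at most $w$ |
| $\mathrm{det}(w)$, $\mathrm{neg}(w)$ | registers needed to determinize or complement $L_w$ |
| $\mathrm{ids}(\cdot)$ | identifiers in a string or configuration |
| $R(u)$ | configurations reached after reading $u$ |

## 2 Related Work

### 2.1 Determinizability of register automata

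Register automata were introduced in [9]. A deterministic one must store the *memorable* values of its input [2], which form the least support of the residual language [3]. Clemente, Lasota and Piórkowski [4] characterize determinizability by bounded supports and study its decidability. Our Lemma 1 restates these facts and is not new.

The closest result is due to Klin, Lasota and Toruńczyk [11]. They prove that if a language and its complement both have register automata without guessing, then the language is deterministic. Their statement concerns one fixed pair of automata. Here the complement automaton changes with $w$, and its states are unrestricted. Theorem 1 is a quantitative form of their theorem for this setting, with a direct proof based on sunflowers [6]. Theorem 7 gives the matching lower bound.

Our examples encode computations so that an automaton can guess an error. This is the standard method for proving universality hard [12, 5]. The one-register example also uses the idea of incrementing errors from [5].

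### 2.2 Bounded inputs and sliding windows

Over finite alphabets, *automaticity* counts the states needed to recognize a language up to length $w$ [13]. Karp [10] proved that it is either bounded or infinitely often at least linear. Our proof of the gap follows the classical plan of shortening a shortest expensive input [14]. The difficulty is that the automata we measure have arbitrarily many states, so we cannot pump them.

Ganardi et al. [8] classify regular languages by their sliding-window space and propose register automata as a further direction. We know of no earlier gap theorem for the number of registers as a function of the window.

## 3 The Register Cost of a Window

### 3.1 Patterns and automata

An event is an element of $\mathcal U=\Sigma\times D$, where $\Sigma$ is a finite set of types and $D$ is a countably infinite set of identifiers. A *pattern* is a SREMO whose relations are $\top$, type tests and equality of identifiers. Thus it is a regular expression whose terminals test a condition and may store the current event in one register. We ignore outputs. The type of a stored event can be kept in the state, so we store only identifiers.

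**Definition 1 (Automaton).** An automaton has finitely many states, including a start state and final states. It has $r$ registers, initially empty, and finitely many transitions $(q,\phi,W,q')$. The guard $\phi$ is a Boolean combination of tests of the current type and equalities among the current identifier and the registers. An equality involving an empty register is false. A transition consumes one event and writes its identifier to the registers in $W$.

A *configuration* is a state together with register contents. It *accepts* $v$ if some run from it on $v$ ends in a final state. The automaton is *deterministic* if at most one transition is enabled for each configuration and event. A language is *determinizable* if a deterministic automaton accepts it. ◀

If terminals are read as letters, Kleene's theorem turns a pattern into an automaton with the same registers. It also turns back any automaton that writes at most one register per transition. All our example languages have such automata, so they are patterns.

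**Definition 2 (Register costs).** Let $L_w$ be the set of strings of $L$ of length at most $w$, and let $L_\infty=L$.

- $\mathrm{det}(w)$ is the least number of registers of a deterministic automaton for $L_w$.
- $\mathrm{neg}(w)$ is the least number of registers of any automaton for $\mathcal U^*\setminus L_w$.

The *streaming costs* are defined in the same way, with $\mathcal U^*L_w$ in place of $L_w$. ◀

In [1], windows are defined through the span of the marked positions, while the determinization proof bounds the length of the string. We use length. The two notions agree when the first and last events are marked, and in our examples every event may be marked.

A deterministic automaton can be completed and its final states flipped, so $\mathrm{neg}(w)\le\mathrm{det}(w)$. The same holds for the streaming costs.

### 3.2 Symmetry

Until Section 6, $L$ is the language of an automaton $A$ with $n$ states and $r\ge1$ registers. Let $R(u)$ be the set of configurations that $A$ reaches on $u$. Their identifiers lie in $\mathrm{ids}(u)$.

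Permutations of $D$ act on strings and configurations and map runs to runs. A permutation *fixes* a set of identifiers if it fixes each element. For finite $Z\subseteq D$, the *$Z$-orbit* of a configuration $c$ consists of all $\pi c$ with $\pi$ fixing $Z$. The *petal* of $c$ over $Z$ is $\mathrm{ids}(c)\setminus Z$. We use two facts.

- **(O1)** There are at most $n(|Z|+r+1)^r$ $Z$-orbits. Indeed, each has a member whose petal lies among $r$ fixed identifiers outside $Z$.
- **(O2)** If $c,c'$ lie in the same $Z$-orbit and both petals avoid $S$, then they lie in the same $(Z\cup S)$-orbit. Indeed, the bijection between the petals extends to a permutation of their union.

A finite set $S$ *supports* a language $K$ if $\pi K=K$ for every $\pi$ fixing $S$. Such a language has a least support $\mathrm{supp}\,K$, and $\mathrm{supp}(\pi K)=\pi(\mathrm{supp}\,K)$ [7]. Hence, for $b\notin\mathrm{supp}\,K$, the transposition $(a\,b)$ changes $K$ exactly when $a\in\mathrm{supp}\,K$. The residual $u^{-1}L=\{v:uv\in L\}$ is supported by $\mathrm{ids}(u)$.

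**Lemma 1** (see [2, 3, 4]). *A language $L$ accepted by an automaton has a deterministic automaton with $k$ registers iff $|\mathrm{supp}(u^{-1}L)|\le k$ for all $u$. In that case it has finitely many residuals up to permutation.*

*Proof.* See Appendix A.1. ∎

In particular, $\mathrm{det}(w)\le w$.

## 4 From Negation to Determinization

An automaton for the complement must carry enough identifiers across each position to justify its answer.

**Definition 3 (Certificate).** A *rejected pair* is a pair $(u,v)$ with $uv\notin L$, and its length is $|uv|$. A *certificate* for it is a set $S\subseteq\mathrm{ids}(u)$ such that $(\pi u)v\notin L$ for every $\pi$ fixing $S$. Let $\mu(w)$ be the least $m$ such that every rejected pair of length at most $w$ has a certificate of size at most $m$. ◀

**Lemma 2.** $\mu(w)\le\mathrm{neg}(w)$.

*Proof.* Take an accepting run on $uv$ of an automaton for $\mathcal U^*\setminus L_w$, and let $S$ be the set of identifiers stored after $u$. If $\pi$ fixes $S$, the same configuration is reached on $\pi u$. So $(\pi u)v\notin L_w$. This string has length at most $w$, so it is not in $L$. ∎

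Different suffixes may have different certificates, whereas a deterministic automaton must be ready for all suffixes at once. The next theorem bounds the difference.

**Theorem 1.** *Let $w\in\mathbb N\cup\{\infty\}$ and suppose $\mu(w)\le m<\infty$. Then*
$$\mathrm{det}(w)\le h^{m+r+1},\qquad\text{where } h=r(m+1)\,n\,(m+2r+1)^r .$$
*If $r=1$, then $\mathrm{det}(w)\le nm$. In particular, for a fixed pattern, $\mathrm{det}(w)\le 2^{O(m\log m)}$ with $m=\max(2,\mathrm{neg}(w))$.*

*Proof.* See Appendix A.2. ∎

## 5 The Gap

**Theorem 2.** *If $L$ is determinizable, then $\mathrm{det}$ and $\mathrm{neg}$ are bounded. Otherwise there is $\gamma>0$, depending only on $n$ and $r$, such that for infinitely many $w$,*
$$\mathrm{det}(w)\ge\mathrm{neg}(w)\ge\begin{cases}\gamma\,(\log w)^{1/r}&\text{if } r\ge2,\\ \gamma\, w^{1/2^n}&\text{if } r=1.\end{cases}$$

*Proof.* See Appendix A.3. ∎

The idea is as follows. By Theorem 1, a language that is not determinizable needs arbitrarily large certificates. We take a shortest string that witnesses a given size. A complement automaton with $k$ registers lets us rename this string so that only $O(k)$ identifiers cross any position. On such a string the original automaton $A$ has only $2^{O(k^r)}$ behaviors, and a repeated behavior would give a shorter witness.

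The gap carries over to the streaming patterns of [1], in which a match may begin at any position.

**Theorem 3.** *If $\mathcal U^*L$ is determinizable, both streaming costs are bounded. Otherwise both satisfy the lower bounds of Theorem 2 for infinitely many $w$, with $n+1$ in place of $n$.*

*Proof.* See Appendix A.4. ∎

## 6 Patterns That Attain the Bounds

### 6.1 Two or more registers

With $k$ identifiers we can form $k^r$ addresses, and $r$ registers can hold one address. We use these addresses for the tape of a machine.

A *machine* $M$ is a deterministic one-tape Turing machine. It starts on a blank tape of length $N$ with marked ends and never leaves it. A *snapshot* is the word of $N$ tape symbols, with the state attached to the scanned symbol. Each symbol of the next snapshot is a fixed function of the symbols at that place and its neighbors. If $M$ halts on length $N$, let $T(N)$ be the number of snapshots in its run.

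**Definition 4 (Control string).** Fix $r\ge2$ and $M$. Let $k\ge2$ be such that $M$ halts on length $k^r$, and let $a_1,\dots,a_k$ be distinct identifiers. A *control string of order $k$* consists of a header followed by one *round* for each snapshot.

- The header has identifiers $a_1,\dots,a_k,a_1$. Its first event has type $\mathsf{start}$ and the others have type $\mathsf{head}$.
- A round consists of *cells* $0,\dots,k^r-1$. Cell $p$ has $r$ events, with identifiers $a_{1+p_1},\dots,a_{1+p_r}$. Here $p_1,\dots,p_r$ are the base-$k$ digits of $p$, least significant first.
- The type of an event in cell $p$ records its position in the cell, the symbol at place $p$ of the snapshot, and a flag. The flag is set iff the identifier is $a_k$.

Its length is $\ell_k=k+1+rk^rT(k^r)$. ◀

Let $L^M$ be the set of strings that are not control strings and in which the first event, and no other, has type $\mathsf{start}$.

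**Lemma 3.** *The set of strings that are not control strings, and the language $L^M$, are patterns with $r$ registers. For $L^M$, the costs $\mathrm{det}(w)$, $\mathrm{neg}(w)$ and both streaming costs all equal the largest order of a control string of length at most $w$, or $0$ if there is none.*

*Proof.* See Appendix A.5. ∎

**Theorem 4.** *For every $r\ge2$ there is a pattern with $r$ registers for which $\mathrm{det}(w)$, $\mathrm{neg}(w)$ and both streaming costs equal $(1+o(1))(\log w)^{1/r}$.*

*Proof.* Let $M$ count in binary from $0$ to $2^N-1$ and halt. Then $2^N\le T(N)\le O(N2^N)$, so $\log\ell_k=(1+o(1))k^r$. Apply Lemma 3. ∎

The words "infinitely many" cannot be strengthened to "all large" in Theorem 2, even with a much weaker computable bound.

**Theorem 5.** *For every computable, nondecreasing, unbounded $g:\mathbb N\to\mathbb N$ there is a two-register pattern that is not determinizable and has $\mathrm{det}(w)\le g(w)$ for infinitely many $w$.*

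*Proof.* See Appendix A.6. ∎

### 6.2 One register

For $r=1$, the exponent in Theorem 2 must depend on the pattern.

**Theorem 6.** *For every integer $d\ge2$ there is a one-register pattern for which $\mathrm{det}(w)$ and $\mathrm{neg}(w)$ are both $\Theta(w^{1/d})$.*

*Proof.* See Appendix A.7. ∎

### 6.3 Negation can be exponentially cheaper

Our last pattern reads a dictionary followed by a short chain of lookups, and accepts if something is wrong. A complement automaton can guess the few entries that will be used. A deterministic automaton must retain a constant fraction of all entries. A control string limits the length of the chain.

**Theorem 7.** *There is a three-register pattern with $\mathrm{neg}(w)=\Theta(\log w/\log\log w)$ and $\mathrm{det}(w)=\Theta(w)$. Hence the bound $2^{O(m\log m)}$ of Theorem 1 is optimal up to the constant in the exponent.*

*Proof.* See Appendix A.8. ∎

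## 7 Discussion and Conclusions

For patterns with identifier equality, we have determined how far the register use of the windowed constructions in [1] can be reduced. If a pattern with $r\ge2$ registers needs its window, no construction achieves $o((\log w)^{1/r})$ registers, however many states it uses. Some patterns achieve exactly that order of growth. Negation and determinization have bounded cost for the same patterns, but their unbounded costs can differ exponentially.

The gap and Theorem 1 rely on the symmetry of identifiers, and we do not claim them for ordered attributes such as prices. We also do not know whether the exponent $1/2^n$ for one register has the best dependence on $n$.

## A Appendix

### A.1 Proof of Lemma 1

The identifiers stored by a deterministic automaton support the current residual. If the automaton has no run, the residual is empty. This proves necessity.

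Conversely, let $K=u^{-1}L$ and $Z=\mathrm{supp}\,K$. Then $K$ is the set of strings accepted by members of $R(u)$. Since $Z$ supports $K$, it is also the set of strings accepted by members of the $Z$-orbits that meet $R(u)$. By (O1) and $|Z|\le k$, there are finitely many residuals up to permutation.

Take as states the pairs $(K,\nu)$ up to permutation, where $\nu$ assigns the elements of $\mathrm{supp}\,K$ to distinct registers. A state is final if $K$ contains the empty string. On an event $t$ with identifier $a$, we have $\mathrm{supp}(t^{-1}K)\subseteq\mathrm{supp}\,K\cup\{a\}$. Keep the surviving identifiers in place. If $a$ enters the support, write it to the first register not assigned to a survivor.

The new state and the written register depend only on the old state, the type of $t$, and which assigned register, if any, holds $a$. This defines a deterministic automaton for $L$. ∎

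### A.2 Proof of Theorem 1

Fix $u$, and put $I=\mathrm{ids}(u)$, $R=R(u)$ and $K=u^{-1}L_w$. By Lemma 1 it suffices to bound $|\mathrm{supp}\,K|$.

**Candidates.** Let $Z\subseteq I$. For each $Z$-orbit that meets $R$ and has nonempty petals, greedily choose members of $R$ in that orbit with pairwise disjoint petals. Stop when $m+1$ are chosen or no more can be added. Let $H(Z)$ be the union of all chosen petals. By (O1), $|H(Z)|\le h$ when $|Z|\le m+r$.

Call a sequence $z_1,\dots,z_j$ *admissible* if $1\le j\le m+r$ and $z_i\in H(\{z_1,\dots,z_{i-1}\})$ for all $i$. There are at most $h+\dots+h^{m+r}\le h^{m+r+1}$ admissible sequences. We show that every $a\in\mathrm{supp}\,K$ is the last entry of one.

**A suffix that depends on $a$.** Choose $b\notin I$ and let $\tau=(a\,b)$. Then $\tau K\ne K$, and since $\tau$ is an involution, $\tau K\not\subseteq K$. So there is a rejected pair $(u,v)$ of length at most $w$ with $(\tau u)v\in L$. Choose $c\in R$ such that $\tau c$ accepts $v$. Since $c$ does not accept $v$, we have $a\in\mathrm{ids}(c)$.

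Let $S$ be a certificate for $(u,v)$ with $|S|\le m$, and put $S^+=S\cup\mathrm{ids}(c)$. Start from $Z=\emptyset$. While $H(Z)$ meets $S^+$, add an element of the intersection to $Z$. The process ends after at most $m+r$ steps, with
$$Z\subseteq S^+,\qquad H(Z)\cap S^+=\emptyset .$$
It remains to prove $a\in Z$. All petals below are over $Z$. Let $\sigma$ be a permutation that fixes $Z$ and maps $I\setminus Z$ outside $I\cup\{b\}$.

**The pair $(\sigma u,v)$ is rejected.** Let $e\in R$. If its petal is empty, then $\sigma e=e$, which does not accept $v$. Otherwise let $e'\in R$ be a chosen member of its $Z$-orbit. The petal of $e'$ lies in $H(Z)$ and the petal of $\sigma e$ lies outside $I$, so both avoid $S$. By (O2), $\sigma e=\pi e'$ for some $\pi$ fixing $S$. Since $S$ is a certificate, $\sigma e$ does not accept $v$.

**Conclusion.** The pair $(\sigma u,v)$ therefore has a certificate $S'\subseteq\sigma I$ with $|S'|\le m$. Suppose $a\notin Z$. Then the petal of $c$ is nonempty and avoids $H(Z)$. So the greedy choice in the orbit of $c$ stopped at $m+1$ members. Their images under $\sigma$ have disjoint petals, and hence one image $\sigma c'$ has a petal avoiding $S'$.

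Since $\tau$ fixes $Z$, the configuration $\tau c$ lies in the same $Z$-orbit. Its petal lies in $(I\setminus Z)\cup\{b\}$, which is disjoint from $\sigma I$. By (O2), a permutation fixing $S'$ maps $\sigma c'\in R(\sigma u)$ to $\tau c$. But $\tau c$ accepts $v$, which contradicts the choice of $S'$. Thus $a\in Z$.

**One register.** Here $c=(q,a)$ for some state $q$. Let $R_q=\{x\in D:(q,x)\in R\}$. If some $x\in R_q$ were outside $S$, then $(x\,b)$ would fix $S$ and map $(q,x)$ to $\tau c$, which is impossible. So $R_q\subseteq S$. Every element of $\mathrm{supp}\,K$ thus lies in a set $R_q$ of size at most $m$, and there are at most $n$ such sets. ∎

### A.3 Proof of Theorem 2

If $L$ is determinizable, adding a length counter to the states gives a deterministic automaton for $L_w$ with the same registers. Assume from now on that $L$ is not determinizable. By Theorem 1 with $w=\infty$, the function $\mu$ is unbounded.

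**Conflicts.** A *conflict* of a rejected pair $(u,v)$ is a pair of configurations $(c,d)$ such that $c\in R(u)$, $d$ accepts $v$, and $d=\pi c$ for some permutation $\pi$. Let $\mathrm{diff}(c,d)$ be the set of identifiers held by $c$ or $d$ in the registers where they differ. This set has at most $2r$ elements. It meets $\mathrm{ids}(u)$, because $c\ne d$.

Every permutation that maps $c$ to $d$ moves all elements of $\mathrm{diff}(c,d)$, and some such permutation moves nothing else. Hence a set $S\subseteq\mathrm{ids}(u)$ is a certificate iff it meets $\mathrm{diff}(c,d)$ for every conflict.

A *$j$-witness* is a rejected pair with conflicts $(c_1,d_1),\dots,(c_j,d_j)$ such that the sets $\mathrm{diff}(c_i,d_i)\cap\mathrm{ids}(u)$ are pairwise disjoint. Its length is at least $j$, and so is the size of each of its certificates. Conversely, for any rejected pair, the union of a maximal disjoint family of such sets is a certificate. Since $\mu$ is unbounded, $j$-witnesses exist for every $j$.

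Fix $j\ge1$. Let $w$ be the least length of a $j$-witness and let $k=\mathrm{neg}(w)$. By Lemma 2, $k\ge j$. Among the $j$-witnesses of length $w$, choose one for which $uv$ has the most distinct identifiers. Let $E$ be the set of identifiers in all the $c_i$ and $d_i$, so $|E|\le2rj$. Put $\kappa=(3r+1)k$.

**Step 1: few identifiers cross any position.** Let $B$ be an automaton with $k$ registers for $\mathcal U^*\setminus L_w$. Fix an accepting run of $B$ on $uv$. For each $i$, fix a run of $A$ on $u$ from the start to $c_i$, and an accepting run on $v$ from $d_i$.

Let $uv=yz$. Consider at this cut the run of $B$ and $j$ runs of $A$: those on $u$ if $|y|\le|u|$, and those on $v$ otherwise. Suppose that some $a\notin E$ occurs in both $y$ and $z$ but is stored by none of these runs at the cut. Replace $a$ by an entirely new identifier, throughout $y$ in the first case and throughout $z$ in the second.

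This transposition fixes the configurations at the cut and the start configurations. So $B$ accepts the new string, which is therefore outside $L$, and all $j$ conflicts remain conflicts. The set $E\cap\mathrm{ids}(u)$ is unchanged. We obtain a $j$-witness of length $w$ with more identifiers, a contradiction. Consequently,
$$|(\mathrm{ids}(y)\cap\mathrm{ids}(z))\cup E|\le k+rj+2rj\le\kappa. \tag{1}$$

A *signature* is a set $X$ of at most $\kappa$ identifiers together with a set of $X$-orbits of configurations of $A$. The effect of a permutation on a signature depends only on its restriction to $X$. Let $\Phi$ be the number of signatures up to permutation.

**Step 2: $|u|<\Phi$.** For $uv=yz$ with $|y|\le|u|$, put
$$F_y=\mathrm{ids}(z)\cup E,\qquad X_y=\mathrm{ids}(y)\cap F_y .$$
The signature of $y$ is $X_y$ together with the $X_y$-orbits that meet $R(y)$. By (1), $|X_y|\le\kappa$.

Suppose $\pi$ maps the signature of $y$ to that of a longer prefix $y'$ of $u$. We may assume that $\pi$ maps $\mathrm{ids}(y)\setminus X_y$ outside $F_{y'}$. Then $R(\pi y)$ and $R(y')$ meet the same $X_{y'}$-orbits, and all their petals avoid $F_{y'}$. By (O2), they meet the same $F_{y'}$-orbits.

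A permutation fixing $F_{y'}$ fixes the remainder of the string and every $c_i$. So after replacing $y'$ by $\pi y$, the pair is still rejected and every $c_i$ is still reached. No new element of $E$ enters $u$, since $\mathrm{ids}(\pi y)\cap F_{y'}=X_{y'}$. This is a shorter $j$-witness, a contradiction. Hence the $|u|+1$ prefixes of $u$ have inequivalent signatures.

**Step 3: $|v|<\Phi$.** For $uv=yz$ with $|y|\ge|u|$, put
$$G_z=\mathrm{ids}(y)\cup E,\qquad Y_z=\mathrm{ids}(z)\cap G_z .$$
By (1), $|Y_z|\le\kappa$. By (O2), the members of a $Y_z$-orbit whose petals avoid $\mathrm{ids}(z)$ either all accept $z$ or all fail to accept it. The signature of $z$ is $Y_z$ together with the orbits of the first kind.

Suppose $\pi$ maps the signature of a shorter suffix $z'$ to that of $z$. We may assume that $\pi$ maps $\mathrm{ids}(z')\setminus Y_{z'}$ outside $G_z$. Consider a configuration with identifiers in $G_z$. Its petal over $Y_z$ avoids both $\mathrm{ids}(z)$ and $\mathrm{ids}(\pi z')$. It therefore accepts $z$ iff it accepts $\pi z'$.

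This applies to every configuration reached just before $z$, whether from the start or from some $d_i$. So replacing $z$ by $\pi z'$ gives a shorter $j$-witness, again a contradiction.

**Counting.** We have shown $w<2\Phi$. By (O1),
$$\Phi\le(\kappa+1)\,2^{\,n(\kappa+r+1)^r},$$
so $\log w=O(k^r)$.

Now let $r=1$. A signature is determined up to permutation by the following data:

- for each state, two bits, for an empty register and for a register holding an identifier outside $X$;
- for each set $P$ of states, the number of $x\in X$ such that $(q,x)$ is included exactly for $q\in P$.

Thus $\Phi\le4^n(\kappa+1)^{2^n}$, and $w=O(k^{2^n})$.

The constants depend only on $n$ and $r$. Since $w\ge j$ and $j$ was arbitrary, the bounds hold for infinitely many $w$. ∎

### A.4 Proof of Theorem 3

The language $K=\mathcal U^*L$ has an automaton with $n+1$ states and $r$ registers. It agrees with $\mathcal U^*L_w$ on strings of length at most $w$. Since states can count to $w$, the streaming costs of $L$ are at least the ordinary costs of $K$. If $K$ is not determinizable, Theorem 2 applies.

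Now let $K$ be determinizable with $k$ registers. By Lemma 1, it has a finite number $s$ of residuals up to permutation.

Two comparable residuals that differ by a permutation are equal. Indeed, suppose $J\subseteq\pi J$. Only the restriction of $\pi$ to $\mathrm{supp}\,J$ matters, so we may take $\pi$ of finite order. Then $J\subseteq\pi J\subseteq\pi^2J\subseteq\dots\subseteq J$.

Fix a string $x$. Since $K=\mathcal U^*K$, the residuals $y^{-1}K$ of the suffixes $y$ of $x$ form a chain. So at most $s$ of them are distinct, and the union $S$ of their supports has size at most $sk$.

If $|v|\ge w$, membership of $xv$ in $\mathcal U^*L_w$ depends only on $v$ and is invariant under permutations. If $|v|<w$, it is equivalent to $v\in y^{-1}K$, where $y$ is the suffix of $x$ of length $\min(|x|,w-|v|)$. Hence $S$ supports $x^{-1}(\mathcal U^*L_w)$. By Lemma 1, $sk$ registers suffice for every $w$. ∎

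### A.5 Proof of Lemma 3

**The pattern.** Control strings satisfy the following conditions.

1. The types describe a $\mathsf{start}$ event, at least two $\mathsf{head}$ events, and a sequence of cells. Each cell has positions $1,\dots,r$ and one common symbol. Cutting after each fully flagged cell divides the cells into one or more rounds, with nothing left over. The first round spells an initial snapshot. The last round, and no other, contains a halting state.
2. The header identifiers have the form $a_1,\dots,a_k,a_1$ with distinct $a_i$. All events of the first cell have identifier $a_1$. A cell event is flagged iff its identifier is $a_k$.
3. Take two consecutive cells and a position $s$. If some position before $s$ is unflagged in the first cell, the cells have equal identifiers at $s$. Otherwise, whenever $a,a'$ are consecutive in the header and the first cell has $a$ at $s$, the second has $a'$ at $s$.
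4. If a cell and a cell of the next round have the same tuple of identifiers, then the symbol of the latter is the one prescribed by the former and its neighbors.

Conversely, conditions 1–3 force the cells to count from $0$ modulo $k^r$, by induction along the string. So each round lists every address once, in order. Condition 4 then forces the rounds to spell the run of $M$.

Condition 1 is a regular property of the types. When it holds, a violation of each other condition can be guessed and verified:

- Condition 2 needs one register, holding a header identifier.
- Condition 3 needs at most two, holding either $a,a'$ or the identifier that should have been repeated.
- Condition 4 needs $r$, holding the address. The relevant symbols are kept in the state.

The union of these automata has $r$ registers and writes at most one per transition. The restriction on $\mathsf{start}$ events in $L^M$ is regular.

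**Upper bound.** Let $k$ be the number in the statement. A deterministic automaton stores the first $k$ distinct identifiers. For up to $w$ events, its state records the types and which register matches each event. This determines the string up to permutation.

If a further identifier appears, the input cannot be a control string of length at most $w$. Membership then depends only on types and length. For streaming, restart at every $\mathsf{start}$ event, since only the suffix beginning at the last one can belong to $L^M$.

**Lower bound.** If $k>0$, split a control string of order $k$ as $uv$, where $u$ is the header. Replacing any $a_i$ in $u$ by a new identifier gives a string of $L^M$, because $a_i$ still occurs in $v$. So every certificate contains all $k$ identifiers, and Lemma 2 gives $\mathrm{neg}(w)\ge k$.

These strings belong to $\mathcal U^*L^M_w$ iff they belong to $L^M_w$. The same argument therefore applies to the streaming costs. ∎

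### A.6 Proof of Theorem 5

Let $f(k)$ be the least $w\ge k$ with $g(w)\ge k$. Let $s(k)$ be the space used by a fixed Turing machine to compute $f(k)$ in unary. Define
$$k_0=2,\qquad k_{i+1}=1+\max(f(k_i),s(k_i)).$$

There is a machine $M$ that halts on length $N$ exactly when $N=k_i^2$ for some $i$. It generates the sequence on separate tracks. If a term exceeds $N$, or a computation needs more than $N$ tape places, then all later terms exceed $N$, and $M$ enters an infinite loop.

Apply Lemma 3 with $r=2$. The orders of control strings are exactly the $k_i$. So $\mathrm{det}$ is unbounded, and $L^M$ is not determinizable. For $w=f(k_i)$ we have $w<k_{i+1}$, so every control string of length at most $w$ has order at most $k_i$. Hence $\mathrm{det}(w)\le k_i\le g(w)$. These values of $w$ tend to infinity. ∎

### A.7 Proof of Theorem 6

Put $t=d-2$. The types are *levels* $0,\dots,t$ and a separator, whose identifier is ignored. Call a string *valid* if it is a sequence of blocks, each ended by a separator, with the following properties.

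- The identifiers within a block are distinct, and the last block is empty.
- Suppose a block has a positive level, and let $i$ be the least one. Then the first identifier of level $i$, and all identifiers of level $0$, occur in the next block at level $i-1$. All other identifiers of the block occur there at their current level.
- Suppose a nonempty block has only level $0$. Then all its identifiers except the first occur in the next block at level $t$.

The next block may always contain further identifiers. Let $L$ be the set of invalid strings. One register suffices to guess an identifier that is repeated or fails to reappear as required, since the required level depends only on the types in its block.

Associate with a block the vector $(s,s_t,\dots,s_1)$, where $s$ is its size and $s_i$ counts its events of level $i$. Order the possible vectors lexicographically. The identifiers required in the next block form exactly the preceding vector, and further identifiers only increase the vector.

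The last block has the least vector. So every vector below that of a block is realized by a later block. There are $\binom{s+t}{t}$ vectors of size $s$. A valid string containing a block of size $k$ therefore has length at least
$$\sum_{s<k}s\binom{s+t}{t}=\Omega(k^{d}).$$

Thus valid strings of length at most $w$ have blocks of size $O(w^{1/d})$. A deterministic automaton checks validity by keeping two consecutive blocks, and treats a larger block as a violation. So $\mathrm{det}(w)=O(w^{1/d})$.

Conversely, start with $k$ identifiers of level $0$ and never add any. This gives a valid string of length $O(k^d)$. Cut it after the first block. Replacing any of the last $k-1$ identifiers of that block by a new one makes the string invalid. So every certificate has size at least $k-1$, and Lemma 2 gives $\mathrm{neg}(w)=\Omega(w^{1/d})$. ∎

### A.8 Proof of Theorem 7

Use control strings with $r=2$. On length $k^2$, let $M$ compute $b=\lfloor k\lfloor\log k\rfloor/4\rfloor$ in polynomial time, count in binary to $2^b$, and halt. Then
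$$\log\ell_k=(1/4+o(1))\,k\log k. \tag{2}$$

A *valid* string begins with a control string on $a_1,\dots,a_k$ and continues with three parts, written with new types:

- a *dictionary* of one or more records of the form $\mathsf{key}(p)\,\mathsf{lab}(a_1)\,\mathsf{val}(p_1)\cdots\mathsf{lab}(a_k)\,\mathsf{val}(p_k)$, where $p,p_1,\dots,p_k$ are arbitrary;
- a *query* $\mathsf{go}(y_0)\,\mathsf{sel}(\lambda_1)\,\mathsf{go}(y_1)\cdots\mathsf{sel}(\lambda_t)\,\mathsf{go}(y_t)$;
- a *trailer* $\mathsf{end}(a_1)\cdots\mathsf{end}(a_k)$.

It must also satisfy three conditions.

- **(Q1)** The $\lambda_i$ are distinct and occur in the trailer. In particular, $t\le k$.
- **(Q2)** The first $\mathsf{key}$ event has identifier $y_0$.
- **(Q3)** For $1\le i\le t$, the last $\mathsf{key}$ or $\mathsf{val}$ event with identifier $y_{i-1}$ exists and is a $\mathsf{key}$ event. In its record, $\mathsf{lab}(\lambda_i)$ is followed by $\mathsf{val}(y_i)$.

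Let $L$ be the set of invalid strings.

**Three registers suffice.** The arrangement of types is a regular property, and Lemma 3 detects an incorrect control part. If that part is correct, the labels of a record, or the trailer, fail to spell $a_1,\dots,a_k$ exactly when one of the following holds:

- the list does not begin with $a_1$, or does not end with $a_k$;
- $a_k$ occurs before the end of the list;
- some $a,a'$ are consecutive in the header, but in the list $a$ is followed by an identifier other than $a'$.

Two registers detect these errors. One register detects a violation of (Q1) or (Q2).

Suppose everything else holds, and let $i$ be the least index violating (Q3). By (Q2), or by (Q3) for $i-1$, some $\mathsf{key}$ or $\mathsf{val}$ event has identifier $y_{i-1}$. The automaton guesses the last such event, stores its identifier $p$, and checks that no later $\mathsf{key}$ or $\mathsf{val}$ event has it. There are two cases.

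- If the event has type $\mathsf{val}$, the automaton looks for $\mathsf{go}(p)$ followed by a $\mathsf{sel}$ event.
- If it has type $\mathsf{key}$, the automaton also stores a consecutive pair $\mathsf{lab}(\lambda)\,\mathsf{val}(p')$ of its record. It then looks for $\mathsf{go}(p)\,\mathsf{sel}(\lambda)\,\mathsf{go}(y)$ with $y\ne p'$.

One of these tests succeeds, and neither succeeds on a valid string. They use three registers, written one at a time.

**Negation is cheap.** Strings longer than $w$ are recognized by counting. By (2), a valid string of length at most $w$ has $k=O(\log w/\log\log w)$.

The automaton guesses in its state the sequence of types and the header indices of the $\lambda_i$. It also guesses the positions of the $t$ keys and $t$ values named in (Q3). There are finitely many such guesses. It stores $a_1,\dots,a_k$, the first key, and the identifiers at the guessed positions.

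Every remaining requirement compares the current identifier with a stored one. This includes the requirement that a guessed key does not reappear in a later $\mathsf{key}$ or $\mathsf{val}$ event. At most $3k+1$ registers are used, so $\mathrm{neg}(w)=O(\log w/\log\log w)$.

**Determinization is expensive.** For large $w$, let $k$ be the largest order with $\ell_k+3k+1\le w/2$. By (2), $\log w=(1/4+o(1))k\log k$.

List the repetition-free sequences over $\{a_1,\dots,a_k\}$ by increasing length, starting with the empty sequence. Keep the first $s=\lfloor w/(4k+2)\rfloor$ of them. At least $(k/2)^{\lfloor k/2\rfloor}\ge w$ such sequences have length $\lfloor k/2\rfloor$, so every kept sequence has length at most $k/2$.

Choose distinct new identifiers $p_\alpha$ for all sequences $\alpha$ over $\{a_1,\dots,a_k\}$ of length at most $k$. Let $u$ be the control string followed by the records
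$$\mathsf{key}(p_\alpha)\,\mathsf{lab}(a_1)\,\mathsf{val}(p_{\alpha a_1})\cdots\mathsf{lab}(a_k)\,\mathsf{val}(p_{\alpha a_k})$$
of the kept sequences $\alpha$, in order.

Take a kept $\alpha$ and a label $a$ that does not occur in it. Let $v$ be the query whose labels spell $\alpha a$, followed by the trailer. In this query, put $y_i=p_\beta$, where $\beta$ is the prefix of $\alpha a$ of length $i$. Every prefix $\beta$ of $\alpha$ has a record, and $p_\beta$ can occur as a value only in an earlier record. So $uv$ is valid, and
$$|uv|\le\ell_k+s(2k+1)+3k+1\le w .$$

Replacing $p_{\alpha a}$ in $v$ by a new identifier violates (Q3). Hence $p_{\alpha a}\in\mathrm{supp}(u^{-1}L_w)$. There are at least $sk/2$ choices of $(\alpha,a)$, so Lemma 1 gives
$$(1/8-o(1))\,w\le\mathrm{det}(w)\le w .$$
Finally, Theorem 1 turns this lower bound into $\mathrm{neg}(w)=\Omega(\log w/\log\log w)$. ∎

## References

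1. E. Alevizos, A. Artikis, G. Paliouras. Complex Event Recognition with Symbolic Register Transducers: Extended Technical Report. arXiv:2407.02884, 2024.
2. M. Benedikt, C. Ley, G. Puppis. What you must remember when processing data words. *AMW*, 2010.
3. M. Bojańczyk, B. Klin, S. Lasota. Automata theory in nominal sets. *Log. Methods Comput. Sci.* 10(3), 2014.
4. L. Clemente, S. Lasota, R. Piórkowski. Determinisability of register and timed automata. *Log. Methods Comput. Sci.* 18(2), 2022.
5. S. Demri, R. Lazić. LTL with the freeze quantifier and register automata. *ACM Trans. Comput. Log.* 10(3), 2009.
6. P. Erdős, R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.* 35, 1960.
7. M. Gabbay, A. Pitts. A new approach to abstract syntax with variable binding. *Formal Aspects Comput.* 13, 2002.
8. M. Ganardi, D. Hucke, M. Lohrey, K. Mamouras, T. Starikovskaya. Regular Languages in the Sliding Window Model. arXiv:2402.13385, 2024.
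9. M. Kaminski, N. Francez. Finite-memory automata. *Theor. Comput. Sci.* 134(2), 1994.
10. R. Karp. Some bounds on the storage requirements of sequential machines and Turing machines. *J. ACM* 14(3), 1967.
11. B. Klin, S. Lasota, S. Toruńczyk. Nondeterministic and co-nondeterministic implies deterministic, for data languages. *FoSSaCS*, 2021.
12. F. Neven, T. Schwentick, V. Vianu. Finite state machines for strings over infinite alphabets. *ACM Trans. Comput. Log.* 5(3), 2004.
13. J. Shallit, Y. Breitbart. Automaticity I: Properties of a measure of descriptional complexity. *J. Comput. Syst. Sci.* 53(1), 1996.
14. R. Stearns, J. Hartmanis, P. Lewis. Hierarchies of memory limited computations. *SWCT*, 1965.
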